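# Relaxation Time versus Network Speed in Initialization-Free Linear Methods for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Lei, Chen and Fang converges from every initial state and keeps its variables bounded. The constant in its $O(1/k)$ rate is of order $\kappa_2^{-2}$, where $\kappa_2$ is the normalized spectral gap of the network. This paper asks how far that constant can be lowered by linear time-invariant methods with the same two properties. The methods use fixed memory, one gradient and a fixed number of Laplacian products per step, and may be tuned to the graph. The answer depends on the relaxation time $\theta$ of a single agent. When $\theta^2\kappa_2$ is small, a method that handles all convex quadratic costs of bounded curvature has a constant of order at least $\theta^{-3}\kappa_2^{-2}$. A new projected algorithm, which also admits private constraints, attains this order for every $\theta\ge4$ in that range. If only strongly convex costs must be handled, the lower bound is $\theta^{-2}\kappa_2^{-3/2}$, and a second algorithm attains it at $\theta=2$. The same bounds hold for the time constant of linear convergence.

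## 1. Introduction

In distributed optimization, $n$ agents minimize $\sum_i f_i(x)$ over $\bigcap_i\Omega_i$, and only agent $i$ knows $f_i$ and $\Omega_i$. Lei, Chen and Fang [1] solved this problem with a constant step size by a projected discrete-time form of the Wang–Elia dynamics [2]. Without constraints, they obtained an $O(1/k)$ rate for the time-averaged estimate.

Their algorithm may be started anywhere, whereas EXTRA [3] needs a special initialization. Its variables also stay bounded, and [1, Remark 4.2] points to the lack of this property as a drawback of an earlier method. However, its convergence time on a ring is of order $n^4$, against $n^2$ for EXTRA.

The contribution of this paper is to quantify how much of that loss can be recovered. We consider linear time-invariant one-gradient methods of fixed size that keep both properties. Their coefficients are unrestricted, so they may be tuned to the spectral gap $\kappa_2$. Let $\theta$ be the relaxation time of a lone agent, and let $T$ be the convergence time of the network. For small $\theta^2\kappa_2$ we prove
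$$\theta^3\,T\ \gtrsim\ \kappa_2^{-2}\quad\text{(convex costs)},\qquad\quad \theta^2\,T\ \gtrsim\ \kappa_2^{-3/2}\quad\text{(strongly convex costs)}.$$
The labels name the class on which the method is required to work. In both cases $T$ is measured on plain averaging. We construct algorithms that attain the first bound over the whole range of $\theta$, and the second at both ends of the range. Thus, for bounded $\theta$, the algorithm of [1] is optimal in order for convex costs and is not optimal for strongly convex ones.

The closest earlier work concerns average consensus. Freeman, Nelson and Lynch [4] characterized a class of linear protocols that are robust to initialization. Estimators that are also internally stable, tuned to a known spectral interval, are designed in [5] and surveyed in [6]. For optimization, Donato Ridgley, Freeman and Lynch [7] remove the initialization requirement with one communicated variable, at the cost of a growing state. They note that two communicated variables can give both properties. The general communication lower bound has order $\kappa_2^{-1/2}$ [8]. Our bounds exceed it when $\theta\ll\kappa_2^{-1/2}$, and they are uniform over all tunings. We know of no earlier form of either trade-off.

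Our model of a method follows [4, 9]. The use of omitted values of a transfer function comes from gain-margin theory [10], which was applied to distributed optimization in [11]. The algorithms build on Condat–Vũ splitting [12, 13] and on the heavy-ball method [14].

Section 2 gives the tools and the model, and Section 3 the algorithms. The results are stated and proved in Section 4. Section 5 contains two examples, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

### 2.1. Graph Theory

Graphs are weighted, undirected and connected. The weights are scaled so that the Laplacian eigenvalues satisfy $0=\kappa_1<\kappa_2\le\dots\le\kappa_n\le1$. We write $L$ for the Laplacian acting on stacked vectors $X=\mathrm{col}\{x_1,\dots,x_n\}$ with $x_i\in\mathbb R^m$. Its range is $\mathcal D$, and $\Pi$ is the orthogonal projector onto $\mathcal D$. Inverses of powers of $L$ are taken on $\mathcal D$.

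### 2.2. Polynomial Inequalities

**Lemma 2.1** (Markov, Bernstein; see [15]). *Let $b$ be a complex polynomial of degree at most $N$ with $|b|\le M$ on $[0,\ell]$. Then*

*(i) $|b'|\le2N^2M/\ell$ on $[0,\ell]$;*

*(ii) $|b(w)|\le M\exp(2N\sqrt{|w|/\ell})$ for all $w\in\mathbb C$.*

Part (ii) follows from the ellipse bound $|b(w)|\le Me^{Nv}$, where $v\ge0$ and $\cosh v=(|w|+|w-\ell|)/\ell\le1+2|w|/\ell$.

We also use two elementary facts. If $b$ has degree at most $N$ and no zero in $|w|<R$, then factoring $b$ gives
$$|b(w)/b(0)-1|\le e^{N|w|/R}-1. \tag{1}$$
For finitely many complex numbers $a_j$, the poles of $\sum_j(1-a_jw)^{-1}$ show that
$$\limsup_{k\to\infty}\Big|\sum_ja_j^k\Big|^{1/k}=\max_j|a_j|. \tag{2}$$

**Lemma 2.2.** *Let $a,b$ be polynomials of degree at most $N$. Suppose that $a(0)=0$, that $b$ has no zero in $|w|<R$, and that $|a/b|\le2$ on $(0,R']$, where $R'\ge R$. Then $|a(w)/b(w)|\le36N^3w/R$ on $(0,R']$.*

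**Proof:** The claim is trivial for $w>R/(3N)$. On $[0,R/(3N)]$, (1) gives $\frac12\le|b/b(0)|\le\frac32$, so $|a|\le3|b(0)|$. Lemma 2.1(i) then gives $|a(w)|\le18N^3|b(0)|w/R$. ∎

### 2.3. Problem Formulation

Put $\tilde f(X)=\sum_if_i(x_i)$ and $\Omega=\prod_i\Omega_i$, where the $\Omega_i$ are closed and convex. The problem is
$$\text{minimize }\tilde f(X)\quad\text{subject to } LX=0,\ X\in\Omega. \tag{3}$$
Its optimal value is $f^*$, and its Lagrange function is $\phi(X,\Lambda)=\tilde f(X)+\langle\Lambda,LX\rangle$.

The lower bounds use only unconstrained instances. A *linear method of size $(d,q)$* stores $d$ vectors at each agent and has the form
$$X_k=\mathsf C(L)\xi_k-\delta g_k,\qquad g_k=\nabla\tilde f(X_k),\qquad \xi_{k+1}=\mathsf A(L)\xi_k+\mathsf B(L)g_k. \tag{4}$$
Here $\mathsf A,\mathsf B,\mathsf C$ are real polynomial matrices of sizes $d\times d$, $d\times1$ and $1\times d$. The degrees of $\mathsf A$ and $\mathsf{BC}$ are at most $q$, where $q\ge1$. The value $\delta=0$ gives a gradient step, and $\delta>0$ gives a proximal step.

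We consider two conditions on a method. Each must hold on every graph, including a single node, and from every initial state.

**A1.** For costs $f_i(x)=\frac h2\|x\|^2-\langle u_i,x\rangle$ with a common $h\in[\frac12,2]$, the state $\xi_k$ is bounded and $X_k$ tends to the solution $X^*$.

**A2.** For costs $f_i(x)=\frac12\langle x,H_ix\rangle$ with $0\preceq H_i\preceq I$, the state $\xi_k$ is bounded.

With common curvature $h$, the state matrix on the $\lambda$-eigenspace of $L$ is
$$\mathsf A_h(\lambda)=\mathsf A(\lambda)+\frac h{1+h\delta}\mathsf B(\lambda)\mathsf C(\lambda).$$
The *relaxation time* $\theta$ is the least number $\theta\ge1$ such that every eigenvalue $z\ne1$ of $\mathsf A_1(0)$ satisfies $|z-1|\ge1/\theta$. In particular, if the state of a lone agent with cost $\frac12x^2$ always converges at rate $O(\varrho^k)$, then $\theta\le1/(1-\varrho)$.

To measure speed on a graph with $n\ge2$, take $m=1$, $f_i(x)=\frac12(x-u_i)^2$ and $\xi_0=0$. With $\bar X_k=\frac1{k+1}\sum_{j=0}^kX_j$, define
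$$T_{\rm av}=\sup_{\|u\|=1}\ \sup_{k\ge0}\ (k+1)\|\bar X_k-X^*\|,$$
$$T_{\rm lin}=\frac1{1-\rho},\qquad \rho=\sup_{\|u\|=1}\limsup_{k\to\infty}\|X_k-X^*\|^{1/k}.$$
Thus $T_{\rm av}$ is the best constant in an $O(1/k)$ bound, and $T_{\rm lin}$ is the time constant of linear convergence.

## 3. Algorithm Design

### 3.1. An Equivalent Problem

Fix $\tau\ge4$, and put $\eta=1/\tau$ and $\mathcal R=\frac\tau4L^{1/2}$. For $Y=(X,\hat E)\in\mathbb R^{nm}\times\mathcal D$ define
$$F(Y)=\tilde f(X)+\tfrac12\|\hat E\|^2,\qquad KY=(\mathcal RX-\hat E,\ \mathcal R\hat E)\in\mathcal D^2.$$
The equation $KY=0$ means that $\hat E=0$ and $LX=0$. Hence (3) is equivalent to
$$\text{minimize }F(Y)\quad\text{subject to } KY=0,\ Y\in\Omega\times\mathcal D. \tag{5}$$

### 3.2. Two Distributed Algorithms

Applying Condat–Vũ splitting to (5), and absorbing the square roots into the variables, leads to
$$\begin{aligned}
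X_{k+1}&=\mathrm{proj}_\Omega\{X_k-\eta(\nabla\tilde f(X_k)+P_k)\},\\
E_{k+1}&=E_k-\eta(E_k-P_k)-\tfrac\tau{16}LW_k,\\
P_{k+1}&=P_k-\eta(2E_{k+1}-E_k)+\tfrac\tau{16}L(2X_{k+1}-X_k),\\
W_{k+1}&=W_k+\eta(2E_{k+1}-E_k).
\end{aligned} \tag{6}$$
As in [1], a step costs each agent one gradient, one projection and one broadcast of two vectors.

The second algorithm is meant for strongly convex unconstrained problems. It is a heavy-ball iteration on the dual problem, with friction that vanishes on consensus vectors. For $\zeta\in(0,1]$ it reads
$$\begin{aligned}
X_{k+1}&=X_k-\tfrac12(\nabla\tilde f(X_k)+LW_k),\\
V_{k+1}&=V_k-\tfrac14(\zeta L+L^2)V_k+10^{-3}LX_{k+1},\\
W_{k+1}&=W_k+LV_{k+1}.
\end{aligned} \tag{7}$$

## 4. Convergence Analysis

### 4.1. Main Results

**Theorem 4.1.** *For each $(d,q)$ there is $c_0>0$ with the following property. Take any linear method of size $(d,q)$ with relaxation time $\theta$, and any graph with $\theta^2\kappa_2\le c_0$.*

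*(i) If A1 holds, then $\min\{T_{\rm av},T_{\rm lin}\}\ge c_0\,\theta^{-2}\kappa_2^{-3/2}$.*

*(ii) If A1 and A2 hold, then $\min\{T_{\rm av},T_{\rm lin}\}\ge c_0\,\theta^{-3}\kappa_2^{-2}$.*

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 4.2.** *Let each $f_i$ be convex on $\mathbb R^m$ with a 2-Lipschitz gradient, and let $\phi$ have a saddle point $(X^*,\Lambda^*)$ in $\Omega\times\mathbb R^{nm}$. Put $\sigma=\min\{1,\tau^2\kappa_2/16\}$, $\Delta=\|X_0-X^*\|$ and $\gamma=\|L\Lambda^*\|$. Algorithm (6) has the following properties.*

*(i) From every initial state all variables converge, and $\lim X_k$ solves (3).*

*(ii) If $X_0\in\Omega$ and $E_0=P_0=W_0=0$, then*
$$\|\Pi\bar X_k\|\le\frac{C\tau}{k+1}\Big(\frac\Delta\sigma+\frac\gamma{\sigma^2}\Big),\qquad
-\gamma\|\Pi\bar X_k\|\le\tilde f(\bar X_k)-f^*\le\frac{\tilde f(X_0)-f^*+\tau\Delta^2/2}{k+1}.$$

*(iii) If, in addition to the hypotheses of (ii), there are no constraints and each $f_i$ is $\frac12$-strongly convex, then*
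$$\|X_k-X^*\|\le C(\Delta+\gamma/\sigma)(1-c\sigma^2/\tau)^k.$$

*(iv) Without constraints, (6) is a linear method of size $(4,1)$ that satisfies A1 and A2 and has $\theta=\tau$. If $\theta^2\kappa_2\le16$, then $\max\{T_{\rm av},T_{\rm lin}\}\le C\theta^{-3}\kappa_2^{-2}$.*

**Theorem 4.3.** *Let each $f_i$ be $\frac12$-strongly convex with a 2-Lipschitz gradient, and let there be no constraints. Put $\omega=\frac1{16}\min\{\zeta\kappa_2,\kappa_2^2/\zeta\}$.*

*(i) From every initial state all variables of (7) converge, and $\|X_k-X^*\|=O((1-c\omega)^k)$.*

*(ii) Algorithm (7) is a linear method of size $(3,3)$ that satisfies A1 and has $\theta=2$. If $\zeta=\sqrt{\kappa_2}$, then $\max\{T_{\rm av},T_{\rm lin}\}\le C\kappa_2^{-3/2}$.*

**Remark 4.4.** Theorem 4.2 shows that Theorem 4.1(ii) is sharp for all $\theta\ge4$ in its range. Theorem 4.1(i) is attained by (7) at $\theta=2$, and by (6) at $\theta\asymp\kappa_2^{-1/2}$. Comparing Theorems 4.1(ii) and 4.3 shows that (7) must violate A2 when $\zeta$ is small. So the stronger lower bound cannot be derived from averaging problems alone, although it is a statement about them.

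### 4.2. Proof of Theorem 4.1

Assume A1 and put $N=qd$. Define
$$D_h(z,\lambda)=\det\begin{pmatrix}zI-\mathsf A(\lambda)&-\mathsf B(\lambda)\\-h\mathsf C(\lambda)&1+h\delta\end{pmatrix}=(1+h\delta)\det(zI-\mathsf A_h(\lambda)),\qquad S=\frac{D_0}{D_1}.$$
The polynomial $D_h$ has total degree at most $N$ in $(z,\lambda)$. Only the last row depends on $h$, so $D_h=(1-h)D_0+hD_1$. When $g_k=X_k-u_k$, Cramer's rule shows that the transfer function from $u$ to $X$ on the $\lambda$-eigenspace is $1-S(z,\lambda)$.

Two agents joined by an edge of weight $\lambda/2$ have Laplacian eigenvalues $0$ and $\lambda$. Thus A1 makes $\mathsf A_h(\lambda)$ power bounded for $h\in[\frac12,2]$ and $\lambda\in[0,1]$. For these values $D_h$ has no zero in $|z|>1$, and it is positive for real $z>1$. Taking $h=\frac12$ and $h=2$ gives
$$-1<S(z,\lambda)<2\qquad(z>1,\ 0\le\lambda\le1). \tag{8}$$

Let $r=\dim\ker(I-\mathsf A_1(0))$. By power boundedness, $r$ is also the algebraic multiplicity of the eigenvalue 1. We need three lemmas.

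**Lemma 4.5.** *Every monomial of $D_1(1+s,\lambda)$ has total degree at least $r$ in $(s,\lambda)$. Every monomial of $D_0(1+s,\lambda)$ has total degree at least $r+1$.*

**Proof:** A vector $\xi\in\ker(I-\mathsf A_1(0))$ is an equilibrium of a lone agent with cost $\frac12x^2$. By A1 its estimate is zero. Hence $\mathsf C(0)\xi=0$ and $\mathsf A(0)\xi=\xi$.

Now give the agent the cost $\frac12(x-1)^2$. Its state is bounded, $X_k\to1$ and $g_k\to0$. A limit point $\xi'$ of the time averages of the state therefore satisfies $\mathsf A(0)\xi'=\xi'$ and $\mathsf C(0)\xi'=1$. Thus $\dim\ker(I-\mathsf A(0))\ge r+1$.

In bases that extend bases of these kernels, $r$ columns of $(1+s)I-\mathsf A_1(\lambda)$ and $r+1$ columns of $(1+s)I-\mathsf A(\lambda)$ vanish at $s=\lambda=0$. Expanding the determinants proves the lemma. ∎

It follows that $G_h(t,\lambda)=\lambda^{-r}D_h(1+t\lambda,\lambda)$ is a polynomial for $h=0,1$, and that $G_0(t,0)=0$. Set
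$$s_0=\frac1{d\theta},\qquad s'=\frac{s_0}{4N^2},\qquad t_0=\frac{2^{12}q^2N^3}{s_0},\qquad\lambda_0=\frac{s'}{t_0}.$$
The numbers $t_0/\theta$ and $\lambda_0\theta^2$ depend only on $(d,q)$.

**Lemma 4.6.** *For complex $\lambda$, we have $G_1(t,\lambda)\ne0$ in each of these cases:*

*(a) $t\in\mathbb C$, $|t|=t_0$ and $|\lambda|\le\lambda_0$;*

*(b) $0<t\le t_0$ and $|\lambda|<\lambda_0t^2/(4t_0^2)$.*

**Proof:** (a) The polynomial $\operatorname{tr}\mathsf A_1(\lambda)^k$ has degree at most $qk$, and its modulus is at most $d$ on $[0,1]$. By Lemma 2.1(ii) and (2), the spectral radius of $\mathsf A_1(\lambda)$ is at most $\exp(2q\sqrt{|\lambda|})$. Since $e^{s/2}<1+s$ on $(0,1]$,
$$D_1(1+s,\lambda)\ne0\qquad\big(0<s\le1,\ |\lambda|\le s^2/(16q^2)\big). \tag{9}$$

Let $Q(s,\mu)=s^{-r}D_1(1+s,\mu s)$. By Lemma 4.5 this is a polynomial, of degree at most $N$ in $s$. The polynomial $Q(\cdot,0)$ has degree at most $d$ and no zero in $|s|<1/\theta$. By (1),
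$$|Q(s,0)/Q(0,0)-1|\le e^{|s|/s_0}-1. \tag{10}$$

Fix a complex $\mu$ with $|\mu|\le1/t_0$. For $s\in[s',s_0]$, (1) and (9) give
$$|Q(s,\mu)/Q(s,0)-1|\le\exp(16q^2N|\mu|/s)-1\le e^{1/64}-1.$$
With (10), this shows that $b(s)=(Q(s,\mu)-Q(s,0))/Q(0,0)$ satisfies $|b|\le0.05$ on $[s',s_0]$.

Let $M=\max_{[0,s_0]}|b|$. Lemma 2.1(i) gives $M\le0.05+M/2$, so $M\le0.1$. Lemma 2.1(ii) then gives $|b|\le0.1e$ on the disc $|s|\le s'$. On that disc,
$$|Q(s,\mu)/Q(0,0)-1|\le0.1e+e^{1/4}-1<1.$$
Since $G_1(t,\lambda)=t^rQ(t\lambda,1/t)$, part (a) follows.

(b) For $|\lambda|<\lambda_0$, let $t_j(\lambda)$ be the zeros of $G_1(\cdot,\lambda)$ in $|t|<t_0$, counted with multiplicity. There are at most $d$ of them. By (a) and the residue theorem,
$$\chi_k(\lambda)=\sum_j\exp\big(k\,t_j(\lambda)/t_0\big)$$
is analytic, and $|\chi_k|\le de^k$. For real $\lambda>0$, the number $1+t_j\lambda$ is an eigenvalue of $\mathsf A_1(\lambda)$. Hence $\operatorname{Re}t_j\le0$ and $|\chi_k(\lambda)|\le d$ for these $\lambda$.

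On the upper half of the unit disc, consider the harmonic function $\frac2\pi\arg\frac{1+w}{1-w}$. It equals 0 on the diameter and 1 on the arc, and it is at most $\frac4\pi\arcsin|w|\le2|w|$. The maximum principle for $\log|\chi_k(\lambda_0w^2)|$, which is subharmonic and bounded above, yields
$$|\chi_k(\lambda)|\le d\exp\big(2k\sqrt{|\lambda|/\lambda_0}\big).$$
By (2), $\operatorname{Re}t_j(\lambda)\le2t_0\sqrt{|\lambda|/\lambda_0}$. This proves (b) for $t<t_0$, and (a) covers $t=t_0$. ∎

The next lemma is the only place where the agents have different Hessians.

**Lemma 4.7.** *Assume also A2. For $0<\lambda\le1$, the function $\Phi(z)=S(z,\lambda)/S(z,0)$ satisfies*
$$0<\Phi(1+s)\le(s_1/s)^2\,\Phi(1+s_1)\qquad(0<s\le s_1).$$

**Proof:** A2 with $H_i=0$ shows that $D_0(\cdot,0)$ and $D_0(\cdot,\lambda)$ have no zero in $|z|>1$. So $\Phi$ is analytic and nonzero there, with $\Phi(\infty)=1$. We claim that it takes no negative real value.

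Otherwise there are $|z|>1$ and $p\in(0,1)$ with
$$(1-p)S(z,0)+pS(z,\lambda)=0.$$
Take two agents, labelled $\pm$, with edge weight $\lambda/2$ and $m=2$. Give them the costs
$$f_\pm(x)=\tfrac12\big(\|x\|^2-(v_\pm^Tx)^2\big),\qquad v_\pm=(\sqrt{1-p},\ \pm\sqrt p)^T.$$
These are half the squared distances to two lines, so A2 applies to them.

Drive (4) with $g_{\pm,k}=x_{\pm,k}-z^kv_\pm$. The first coordinates of this input lie in the 0-eigenspace of $L$, and the second coordinates lie in the $\lambda$-eigenspace. So there is a complex solution with state $z^k\xi_0$ and
$$x_{\pm,k}=z^k\Big(\sqrt{1-p}\,\big(1-S(z,0)\big),\ \pm\sqrt p\,\big(1-S(z,\lambda)\big)\Big)^T.$$
It satisfies $v_\pm^Tx_{\pm,k}=z^k$, and hence $g_{\pm,k}=(I-v_\pm v_\pm^T)x_{\pm,k}$. Its real and imaginary parts are therefore runs of the method on $f_\pm$. In one of them the estimates are unbounded. The estimates depend linearly on the state, so this contradicts A2.

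Thus $\sqrt\Phi$ has positive real part on $|z|>1$, and it is real for real $z$. Harnack's inequality in the variable $1/z$ gives
$$\sqrt{\Phi(1+s)/\Phi(1+s_1)}\le\frac{(2+s)/s}{(2+s_1)/s_1}\le\frac{s_1}s.\qquad∎$$

**Proof of Theorem 4.1:** Fix $t\in(0,t_0]$ and apply Lemma 2.2 to the function
$$\lambda\mapsto S(1+t\lambda,\lambda)=G_0(t,\lambda)/G_1(t,\lambda),$$
with $R=\lambda_0t^2/(4t_0^2)$ and $R'=1$. Its hypotheses hold by (8) and Lemmas 4.5 and 4.6(b). Writing $s=t\lambda$, we obtain
$$|S(1+s,\lambda)|\le\frac{144N^3t_0^2}{\lambda_0}\,\frac{\lambda^3}{s^2}=C_1\frac{\theta^4\lambda^3}{s^2}\qquad(0<\lambda\le1,\ 0<s\le t_0\lambda). \tag{11}$$
Here $C_1$, and $C_2$ below, depend only on $(d,q)$.

Under A2 this can be improved. Let $\lambda\le\lambda_0$ and $0<s\le s_1=t_0\lambda$, so that $s_1\le s_0$. If $|z_j|\le1$, then $|1+s-z_j|$ is nondecreasing in $s\ge0$. Hence $Q(s,0)$ and, by Lemma 4.5, $D_0(1+s,0)/s^{r+1}$ are positive and nondecreasing. Also $Q(s_1,0)\le eQ(0,0)$ by (10). Therefore
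$$0<S(1+s,0)\le e\,(s/s_1)\,S(1+s_1,0).$$
Multiplying by the bound of Lemma 4.7, and using (11) at $s_1$, gives
$$S(1+s,\lambda)\le e\,\frac{s_1}s\,S(1+s_1,\lambda)\le C_2\frac{\theta^3\lambda^2}s. \tag{12}$$

Put $s_*=\sqrt{2C_1}\,\theta^2\kappa_2^{3/2}$ in case (i), and $s_*=2C_2\theta^3\kappa_2^2$ in case (ii). If $c_0$ is small enough, then $\kappa_2\le\lambda_0$ and $s_*\le t_0\kappa_2$. By (11) or (12), the function $H(z)=1-S(z,\kappa_2)$ satisfies $H(1+s_*)\ge\frac12$.

Let $u$ be a unit eigenvector of $L$ for $\kappa_2$. Then $X^*=0$ and $X_k=y_ku$, where
$$\frac{zH(z)}{z-1}=\sum_{k\ge0}y_kz^{-k}=(1-z^{-1})\sum_{k\ge0}\Big(\sum_{j=0}^ky_j\Big)z^{-k}. \tag{13}$$
For real $z>1$ the right side is at most $T_{\rm av}$. Taking $z=1+s_*$ gives $T_{\rm av}\ge1/(2s_*)$.

Since $y_k\to0$, (13) also gives $H(1+s)\to0$ as $s\downarrow0$. So the proper rational function $H$, written in lowest terms, vanishes at 1 and is not constant. Let $R$ be the distance from 1 to its nearest pole. By (8) and Lemma 2.2, $\frac12\le36d^3s_*/R$. By (13), $H$ has no pole in $|z|>\rho$. Hence $1-\rho\le R\le72d^3s_*$. Decreasing $c_0$ if necessary completes the proof. ∎

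### 4.3. Proof of Theorem 4.2

The network averages of $(E_k,P_k)$ obey an autonomous linear recursion with characteristic equation
$$(z-1)^2+(\eta+2\eta^2)(z-1)+\eta^2=0. \tag{14}$$
Its roots are complex conjugates with $|z-1|=\eta$ and $|z|^2=1-\eta-\eta^2$. So these averages decay geometrically. The average of $P_k+W_k$ is constant.

Put
$$Y_k=(X_k,\mathcal R^{-1}\Pi E_k),\qquad Z_k=(\mathcal R^{-1}\Pi P_k,\Pi W_k),\qquad b_k=((I-\Pi)P_k,0).$$
Then $\sum_k\|b_k\|<\infty$, and (6) gives
$$Y_{k+1}=\mathrm{proj}_{\Omega\times\mathcal D}\{Y_k-\eta(\nabla F(Y_k)+K^TZ_k+b_k)\},\qquad Z_{k+1}=Z_k+\eta K(2Y_{k+1}-Y_k). \tag{15}$$
We have $\eta\|K\|\le\eta(\tau/4+1)\le\frac12$. On $\mathcal D^2$ the map $K$ has the inverse $\begin{pmatrix}\mathcal R^{-1}&\mathcal R^{-2}\\0&\mathcal R^{-1}\end{pmatrix}$, whose norm is at most $2/\sigma$. Thus
$$\|\Pi X\|\le(2/\sigma)\|KY\|,\qquad KK^T\succeq(\sigma^2/4)I. \tag{16}$$

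The function $\mathcal L(Y,Z)=F(Y)+\langle Z,KY\rangle$ has the saddle point $U^*=(Y^*,Z^*)$ given by
$$Y^*=(X^*,0),\qquad Z^*=(\mathcal R^{-1}L\Lambda^*,\ \mathcal R^{-2}L\Lambda^*),$$
and $\|Z^*\|\le2\gamma/\sigma$. For $U=(Y,Z)$ let $\|U\|_*^2=\|U\|^2-2\eta\langle KY,Z\rangle$. This quadratic form lies between $\frac12\|U\|^2$ and $\frac32\|U\|^2$.

We next derive the usual one-step inequality (compare [16]). Write $\dot Y=Y_{k+1}-Y_k$, and define $\dot Z$ and $\dot U$ likewise. For $Y\in\Omega\times\mathcal D$, convexity, smoothness and the projection inequality give
$$\eta\big(F(Y_{k+1})-F(Y)\big)\le-\langle\dot Y+\eta K^TZ_k+\eta b_k,\ Y_{k+1}-Y\rangle+\eta\|\dot Y\|^2.$$
Adding the bilinear terms and using $\eta KY_{k+1}=\dot Z-\eta K\dot Y$, we get
$$\eta\big(\mathcal L(Y_{k+1},Z)-\mathcal L(Y,Z_{k+1})\big)\le-\langle\dot U,U_{k+1}-U\rangle_*+\eta\|\dot Y\|^2-\eta\langle b_k,Y_{k+1}-Y\rangle.$$
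Moreover, $\|\dot U\|_*^2-2\eta\|\dot Y\|^2\ge\frac12\|\dot Y\|^2-\|\dot Y\|\|\dot Z\|+\|\dot Z\|^2\ge\frac16\|\dot U\|^2$. Hence
$$\begin{aligned}2\eta\big(\mathcal L(Y_{k+1},Z)-\mathcal L(Y,Z_{k+1})\big)\le{}&\|U_k-U\|_*^2-\|U_{k+1}-U\|_*^2\\&-\tfrac16\|\dot U\|^2-2\eta\langle b_k,Y_{k+1}-Y\rangle.\end{aligned} \tag{17}$$

(i) If $U$ is a saddle point, the left side of (17) is nonnegative, so
$$\|U_{k+1}-U\|_*\le\|U_k-U\|_*+2\sqrt2\,\eta\|b_k\|.$$
Thus $\|U_k-U\|_*$ converges, and (17) gives $\sum_k\|U_{k+1}-U_k\|^2<\infty$. By (15), any cluster point of $U_k$ is a saddle point. Taking it as $U$ shows that the whole sequence converges. The network averages of $E_k,P_k,W_k$ converge as well, and the limit of $X_k$ solves (3).

(ii) Now $b_k=0$, so $\|U_k-U^*\|\le\sqrt3(\Delta+2\gamma/\sigma)$. Summing the second equation in (15) gives
$$\eta K\sum_{j=0}^kY_j=Z_k-Z_0-\eta K(Y_k-2Y_0).$$
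Since $KY^*=0$, the right side has norm at most $C(\Delta+\gamma/\sigma)$. The bound on $\Pi\bar X_k$ follows from (16). For the upper bound on the cost, sum (17) with $U=(Y^*,0)$ and use convexity. The lower bound follows from $\phi(\bar X_k,\Lambda^*)\ge f^*$.

(iii) Write $y_k=Y_k-Y^*$ and $z_k=Z_k-Z^*$, and let $m_k=\|y_k\|^2+\|y_{k+1}\|^2$. By strong convexity, the left side of (17) at $U=U^*$ is at least $\frac\eta2\|y_{k+1}\|^2$. Since $m_k\le3\|y_{k+1}\|^2+2\|\dot Y\|^2$,
$$\|U_{k+1}-U^*\|_*^2\le\|U_k-U^*\|_*^2-\tfrac\eta6m_k.$$

Let $J=K^T(I+KK^T)^{-1}$, and define $a_k\ge0$ by $a_k^2=\langle K^Tz_k,Jz_k\rangle$. Then $\|J\|\le\frac12$, $\|JK\|\le1$ and $\|Jz_k\|\le a_k$. By (16), $a_k^2\ge\frac{\sigma^2}5\|z_k\|^2$. Without constraints we have $\dot Y=-\eta(\nabla F(Y_k)-\nabla F(Y^*)+K^Tz_k)$ and $\dot Z=\eta K(2y_{k+1}-y_k)$. Therefore
$$\langle y_{k+1},Jz_{k+1}\rangle-\langle y_k,Jz_k\rangle=\langle\dot Y,Jz_k\rangle+\langle y_{k+1},J\dot Z\rangle\le-\tfrac\eta2a_k^2+\tfrac{5\eta}2m_k.$$

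The quantity $\|U_k-U^*\|_*^2+\frac1{30}\langle y_k,Jz_k\rangle$ lies between $\frac13\|U_k-U^*\|^2$ and $2\|U_k-U^*\|^2$. In one step it decreases by at least
$$\tfrac\eta{12}m_k+\tfrac\eta{60}a_k^2\ge\tfrac{\eta\sigma^2}{300}\|U_k-U^*\|^2.$$
This proves (iii).

(iv) A1 and A2 follow from (i). The eigenvalues of $\mathsf A_1(0)$ are $1$, $1-\eta$ and the roots of (14), so $\theta=\tau$. On the averaging problem with $\|u\|=1$ we have $\Delta,\gamma\le1$ and $(I-\Pi)(X_k-X^*)=-(1-\eta)^kX^*$. By (ii) and (iii), both $T_{\rm av}$ and $T_{\rm lin}$ are at most $C\tau/\sigma^2$. When $\tau^2\kappa_2\le16$, this equals $256\,C\tau^{-3}\kappa_2^{-2}$. ∎

### 4.4. Proof of Theorem 4.3

For $p\in\mathcal D$, let $X(p)$ maximize $-\langle p,X\rangle-\tilde f(X)$. Let $\psi(p)$ be the maximum value, shifted so that $\min_{\mathcal D}\psi=0$. By conjugate duality, $\psi$ is $\frac12$-strongly convex, its gradient is $-\Pi X(p)$, and $X(\cdot)$ is 2-Lipschitz. The minimizer $p^*$ satisfies $X(p^*)=X^*$.

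Put
$$p_k=LW_k,\quad e_k=p_k-p^*,\quad v_k=L^2V_k,\quad\varepsilon_k=X_{k+1}-X(p_k),\quad\psi_k=\psi(p_k).$$
Then $\frac14\|e_k\|^2\le\psi_k\le\|e_k\|^2$. On $\mathcal D$ define the positive definite operators
$$\Gamma=\tfrac14(\zeta L+L^2),\qquad\mathcal M=10^3L^{-3}(I-\Gamma),\qquad\mathcal F=10^3L^{-3}\Gamma.$$
The definition of $\omega$ gives
$$\omega\le\tfrac1{16},\qquad\mathcal F\succeq250I,\qquad\omega\mathcal M\preceq\tfrac14\mathcal F,\qquad\omega\mathcal F\preceq32I. \tag{18}$$
We write $\|v\|_{\mathcal M}^2=\langle v,\mathcal Mv\rangle$, and likewise for $\mathcal F$. With $v=v_{k+1}$, algorithm (7) gives
$$e_{k+1}=e_k+v,\qquad\mathcal M(v-v_k)+\mathcal Fv=-\nabla\psi(p_k)+\Pi\varepsilon_k. \tag{19}$$

Let $\mathcal E_k=\psi_k+\frac12\|v_k\|_{\mathcal M}^2$. Pairing the second equation of (19) with $v$ and using smoothness gives
$$\mathcal E_{k+1}-\mathcal E_k\le-\|v\|_{\mathcal F}^2+\tfrac32\|v\|^2+\tfrac12\|\varepsilon_k\|^2.$$
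Let $\mathcal C_k=\langle\mathcal Mv_k,e_k\rangle+\frac12\|e_k\|_{\mathcal F}^2$. Pairing the same equation with $e_k$ and using $\langle\nabla\psi(p_k),e_k\rangle\ge\psi_k+\frac14\|e_k\|^2$ gives
$$\mathcal C_{k+1}-\mathcal C_k\le\|v\|_{\mathcal M}^2+\tfrac12\|v\|_{\mathcal F}^2-\psi_k+\|\varepsilon_k\|^2.$$
The map $X\mapsto X-\frac12(\nabla\tilde f(X)+p)$ is a $\frac34$-contraction with fixed point $X(p)$. Hence $\|\varepsilon_{k+1}\|\le\frac34(\|\varepsilon_k\|+2\|v\|)$, and so
$$\|\varepsilon_{k+1}\|^2\le\tfrac34\|\varepsilon_k\|^2+9\|v\|^2.$$
For $\mathcal V_k=\mathcal E_k+\omega\mathcal C_k+4\|\varepsilon_k\|^2$, these three estimates and (18) yield
$$\mathcal V_k-\mathcal V_{k+1}\ge\omega\psi_k+\tfrac12\|v\|_{\mathcal F}^2+\tfrac14\|\varepsilon_k\|^2. \tag{20}$$

By (18), $\omega|\langle\mathcal Mv_k,e_k\rangle|\le\frac14\|v_k\|_{\mathcal M}^2+\frac\omega4\|e_k\|_{\mathcal F}^2$. Consequently
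$$\psi_k+\tfrac14\|v_k\|_{\mathcal M}^2+4\|\varepsilon_k\|^2\le\mathcal V_k\le25\|e_k\|^2+\omega^{-1}\|v_k\|_{\mathcal F}^2+4\|\varepsilon_k\|^2. \tag{21}$$
Since $\|e_{k+1}\|^2\le8\psi_k+2\|v\|^2$, the upper bound shows that $\omega\mathcal V_{k+1}$ is at most 200 times the right side of (20). Thus $\mathcal V_{k+1}\le\mathcal V_k/(1+\omega/200)$.

By (21), $\Pi V_k$ and $\Pi W_k$ converge, while the network averages of $V_k$ and $W_k$ are constant. Also
$$\|X_{k+1}-X^*\|\le\|\varepsilon_k\|+2\|e_k\|\le C\sqrt{\mathcal V_k}.$$
This proves (i), and hence A1. The matrix $\mathsf A_1(0)$ is $\mathrm{diag}(\frac12,1,1)$, so $\theta=2$. On the averaging problem with zero initial state, (21) gives $\mathcal V_0\le C\|u\|^2$. Hence $T_{\rm av}$ and $T_{\rm lin}$ are at most $C/\omega$, and $\omega=\kappa_2^{3/2}/16$ when $\zeta=\sqrt{\kappa_2}$. ∎

## 5. Examples

**Example 5.1.** Without constraints, the algorithm of [1] is
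$$X_{k+1}=X_k-\alpha\big(\nabla\tilde f(X_k)+L\Lambda_k+LX_k\big),\qquad\Lambda_{k+1}=\Lambda_k+\alpha LX_k.$$
For $0<\alpha\le\frac12$ it satisfies A1 and A2 by [1, Theorem 4.1], and $\theta=1/\alpha$.

On the $\lambda$-eigenspace the series (13) equals $\alpha z/((z-z_1)(z-z_2))$, where $z_1,z_2$ solve
$$(z-1)^2+\alpha(1+\lambda)(z-1)+\alpha^2\lambda^2=0.$$
For $\lambda\in(0,1]$ both roots lie in $[0,1)$. So $y_k\ge0$ and $\sum_ky_k=1/(\alpha\lambda^2)$. The errors of the consensus mode sum to $1/\alpha$ in modulus, and therefore $T_{\rm av}=1/(\alpha\kappa_2^2)$.

A ring with edge weights $\frac14$ has $\kappa_2=\sin^2(\pi/n)$. For large $n$ the algorithms compare as follows.

| Algorithm | Costs handled | $\theta$ | $T_{\rm av}$ |
|---|---|---|---|
| [1] with $\alpha=\frac12$ | convex, with constraints | $2$ | $\Theta(n^4)$ |
| (7) with $\zeta=\sqrt{\kappa_2}$ | strongly convex | $2$ | $\Theta(n^3)$ |
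| (6) with $\tau=n^{2/3}$ | convex, with constraints | $n^{2/3}$ | $\Theta(n^2)$ |
| (6) with $\tau=n$ | convex, with constraints | $n$ | $O(n)$ |

By Theorem 4.1, a linear method of fixed size that satisfies A1 and A2 can reach time $O(n^2)$ only if $\theta\gtrsim n^{2/3}$. It can reach time $O(n)$ only if $\theta\gtrsim n$, and this already follows from A1.

**Example 5.2.** This example shows that the lower bounds need both arbitrary initialization and boundedness. Consider
$$X_{k+1}=X_k-\tfrac12\big(\nabla\tilde f(X_k)+P_k+LX_k\big),\qquad P_{k+1}=P_k+\tfrac12LX_k,$$
which is a form of EXTRA [3]. On the averaging problem its eigenvalues are $\frac12$ and $1-\lambda/2$. So $\theta=2$ and $T_{\rm av}=T_{\rm lin}=2/\kappa_2$, which is below both bounds of Theorem 4.1 for small $\kappa_2$. However, it finds the solution only if $P_0\in\mathcal D$.

One can instead store $W_k$, with $P_k=LW_k$ and $W_{k+1}=W_k+\frac12X_k$. This is the exchange of integrator and Laplacian used in [7]. The speed is unchanged and any initial state is allowed, but $W_k$ grows linearly whenever $X^*\ne0$.

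## 6. Conclusion

For linear time-invariant one-gradient methods of fixed size, arbitrary initialization and bounded variables tie the speed of the network to the relaxation time of one agent. For convex costs, $\theta\ge4$ and small $\theta^2\kappa_2$, the optimal order is $\theta^{-3}\kappa_2^{-2}$. The algorithm of [1] is optimal in order at bounded $\theta$, and algorithm (6) covers the remaining range with the same communication per step. For strongly convex costs the optimal order at bounded $\theta$ is $\kappa_2^{-3/2}$.

We have not shown that $\theta^{-2}\kappa_2^{-3/2}$ is attained at intermediate values of $\theta$. The lower bounds also do not cover nonlinear or time-varying rules, edge variables, or several gradient calls per step.
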